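# Testing Unimodal Distributions in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distribution on the grid $[n]^d$ is unimodal if it has a single peak, meaning that all its superlevel sets are connected. We ask how many samples are needed to test this property, and how many are saved by knowing that it holds. Let $N=n^d$ and fix $d\ge2$.

At any sufficiently small constant accuracy, the sample complexity of testing unimodality is $N/(\log N)^{(d+1)/(d-1)}$, up to a factor polynomial in $\log\log N$. In the plane this is $N/\log^3N$. By comparison, monotonicity takes $\Theta(\sqrt N)$ samples, and we show that estimating the distance to unimodality takes $\Omega(N/\log N)$.

Testing whether two unimodal distributions are equal or far apart takes $\Theta(N^{(2d-1)/(3d-1)})$ samples. In the plane this is $\Theta(N^{3/5})$, against $\Theta(N^{2/3})$ for arbitrary distributions.

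**Keywords:** distribution testing, unimodality, connectivity, polynomial approximation

## 1. INTRODUCTION

Here are two situations in which the data are points on a map.

(1) An epidemiologist records where the cases of a disease occur. She wants to know whether there is one hot spot or several. Since the disease may spread along rivers and roads, she cannot assume that a hot spot has any particular shape.

(2) An ecologist records sightings of a species in two different years. Each year's population is known to have a single peak. He wants to know whether the distribution has changed.

Batu, Kumar and Rubinfeld [4] studied both questions for distributions on a line. They tested unimodality with $\tilde O(\sqrt n)$ samples, and closeness of two unimodal distributions with $\mathrm{poly}(\log n)$ samples. They carried their results on monotonicity to higher dimensions, but not their results on unimodality. This paper treats the missing case.

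We call a distribution on the grid *unimodal* if, for every $t$, the points of probability greater than $t$ form a connected set. Equivalently, every point is joined to the mode by a path that never goes downhill. On a line this is the usual definition.

### 1.1 Summary of our results

Both of our algorithms rest on one observation: a heavy point of a unimodal distribution lies on a *ridge* of points that are at least as heavy. Samples that land near a point therefore carry information about its probability. Our lower bounds show that little more can be extracted from unimodality.

**Unimodality testing.** We give a tester (Theorem 8) that uses
$$\frac{N}{(\log N)^{(d+1)/(d-1)}}\cdot\mathrm{poly}\Big(\frac{\log\log N}{\epsilon}\Big)$$
samples, and we prove that the first factor is necessary (Theorem 10). Thus monotonicity and unimodality, which cost the same on a line, are almost quadratically apart in every higher dimension.

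The exponent can be understood as follows. With $m$ samples, one can certify that a set has probability at most about $(\log N)/m$. Choose $\ell$ so that a typical box of side $\ell$ has this probability, that is, $\ell^d/N\approx(\log N)/m$. Every point of the box lies on a ridge of length $\ell$, so none has probability much above $\ell^{d-1}/N$. Polynomials of degree about $\log N$ can be estimated from the samples. They resolve values that are smaller than their range by a factor $\log^2N$. To resolve probabilities of order $1/N$ we therefore need $\ell^{d-1}\approx\log^2N$, and this determines $m$.

The ridges can be destroyed by a small perturbation. Accordingly, tolerant testing needs $\Omega(N/\log N)$ samples (Corollary 11).

**Unimodal closeness.** We test whether two distributions are equal or $\epsilon$-far with
$$O\big(N^{(2d-1)/(3d-1)}\epsilon^{-4d/(3d-1)}+\sqrt N/\epsilon^2\big)$$
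samples, provided the first is unimodal (Theorem 13). For $N^{-1/5}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a constant, this is optimal up to a constant factor even if both are unimodal (Theorem 14).

We count samples only. The power of $\log\log N$ and the optimal dependence on $\epsilon$ in the first problem remain open.

### 1.2 Related work

Acharya, Daskalakis and Kamath [1] sharpened the bounds of [4] to $\Theta(\sqrt n/\epsilon^2)$ for unimodality on $[n]$ and $\Theta(\sqrt N/\epsilon^2)$ for monotonicity on $[n]^d$, when $n$ is large. Closeness of $k$-modal distributions on a line is studied in [9]. For arbitrary distributions, closeness testing takes $\Theta(N^{2/3}/\epsilon^{4/3}+\sqrt N/\epsilon^2)$ samples [3, 16, 6].

Counting peaks by the components of superlevel sets is standard in density clustering [12]. More restrictive notions of multivariate unimodality are surveyed in [10]. For our two problems with $d\ge2$, we know of no earlier upper bounds beyond the generic ones: learning with $O(N/\epsilon^2)$ samples, and the closeness bound above.

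Sample complexity $\Theta(N/\log N)$ is familiar from estimating entropy and support size [15, 13, 17], and from testing monotonicity over a matching [5, 2]. We take polynomial estimators and moment matching from this literature. In particular, our first lower bound embeds a version of the "bigness" problem of [2].

Counting clusters at every scale comes from sublinear algorithms for spanning trees [7, 8]. Repairing connectivity with a sparse grid comes from image testing [14]. Our closeness tester uses the splitting method of Diakonikolas and Kane [11], with the change that a sample also splits the points around it. The matching lower bound adapts the idea of hiding light elements among heavy ones [3, 16].

## 2. PRELIMINARIES

Throughout, $d\ge2$ is fixed, all constants may depend on $d$, and $0<\epsilon\le1$. Let $V=\{0,\dots,n-1\}^d$, $N=n^d$ and $L=\lceil\ln N\rceil$. We write $\mathrm{dist}$ for the $\ell_1$-distance on $V$ and $B(x,r)$ for its balls. Points at distance 1 are adjacent. The empty set counts as connected.

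**Definition 1.** A function $f:V\to[0,\infty)$ is *unimodal* if $\{x:f(x)>t\}$ is connected for every $t\ge0$. A *mode* is a maximizer of $f$. A distribution $p$ is *$\epsilon$-far from unimodal* if $\|p-q\|_1>\epsilon$ for every unimodal distribution $q$.

Testers must be correct with probability at least $2/3$. We use the following closeness tester.

**Lemma 2** ([11, Lemma 2.3]). *Let $p,q$ be distributions on a set of size $N'$. Given $\beta\ge\min(\|p\|_2,\|q\|_2)$, one can distinguish $p=q$ from $\|p-q\|_1>\epsilon$ with $O(\beta N'/\epsilon^2)$ samples.*

**Notation.** We write $f(S)=\sum_{x\in S}f(x)$ and $z_+=\max(z,0)$. An *$a$-cube* is a nonempty set of the form $V\cap\prod_k[ai_k,a(i_k+1))$ with integers $i_k$. We often use the packing bound: a ball of radius $r$ contains $O((1+r/a)^d)$ points at pairwise distance at least $a$.

**Poisson sampling.** A sample *of intensity $f$* consists of independent counts $X_v\sim\mathrm{Poi}(f(v))$. Given its size, it is a set of independent samples from $f/\|f\|_1$.

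In our lower bounds, $f$ is random with $\|f\|_1=\Omega(N)$, and we sample with intensity $\kappa f$, where $\kappa N\to\infty$. Suppose that the yes- and no-instances each have their intended property with probability at least $0.9$, and that the resulting samples are within total variation distance $0.1$. Then every tester needs $\Omega(\kappa N)$ samples.

## 3. RIDGES

The following lemma is the source of both upper bounds.

**Lemma 3.** *Let $f$ be unimodal with mode $o$, let $x\in V$, and let $S=\{v:f(v)\ge f(x)\}$.*

*(a) For $1\le i\le|S|$, the ball $B(x,i-1)$ contains at least $i$ points of $S$. Moreover, $|S|>\mathrm{dist}(x,o)$.*

*(b) If $x\in U\subseteq V$ and $\rho$ is an integer with $1\le\rho\le\mathrm{dist}(o,U)$, then some $v\in S$ has $\mathrm{dist}(v,U)=\rho$.*

*Proof.* The set $S$ is connected and contains a path from $x$ to $o$. For (a), take the first $i$ points of a breadth-first search of $S$ from $x$. For (b), note that the distance to $U$ changes by at most 1 at each step of the path. ∎

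**Wires.** For $b\le n$, the *wire* $W_b$ is the set of points with at most one coordinate not divisible by $b$. It is connected, has $O(N/b^{d-1})$ points, and comes within distance $db$ of every point.

**Combs.** Both lower bounds use the following structure. Let $b\le n$ be a multiple of 5. There is a *tooth* for every point $z$ that lies in a complete $b$-cube and has $z_1\equiv0\pmod b$ and $z_2\equiv\dots\equiv z_d\equiv2\pmod5$. Each tooth has two parts.

- Its *spine* is the path that starts at $z+(b-1)e_1$ and decreases the first coordinate until it reaches $z$. The path then decreases coordinates $d,d-1,\dots,3$ in turn to multiples of $b$. Its last point, the only one in $W_b$, is omitted from the spine.
- Its *leaves* are the points $z+ie_1+e_2$ with $0<i<b$ and $i\equiv2\pmod5$.

There are $\Theta(N/b)$ teeth and $\Theta(N)$ leaves. Each spine has at most $db$ points. Two spines that meet continue together. They also have the same cube and the same $z_2$, so each point lies on at most $b^{d-2}$ spines.

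Leaves are congruent to $(2,3,2,\dots,2)$ modulo 5, so they are at pairwise distance at least 5. One neighbor of a leaf lies on the spine of its own tooth, and on no other spine. Its other neighbors are outside the wire and all spines.

**Lemma 4.** *Give each tooth $z$ a height $s_z\ge0$. Define $f$ to be $w$ on $W_b$, the sum of the heights of the spines through $x$ at each spine point $x$, a value in $[0,s_z]$ at each leaf of $z$, and 0 elsewhere. If $f\le w$ everywhere, then $f$ is unimodal.*

*Proof.* From any leaf or spine point, following the spine leads to $W_b$ without decreasing $f$. The set $W_b$ is connected, and $f$ is maximal on it. ∎

## 4. TESTING UNIMODALITY

We learn the part of $p$ above a threshold $\tau$ directly. Below $\tau$, we look for points that are surrounded by a fence of lighter points. There are too few samples to recognize any one such configuration, but enough to detect that many exist.

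**Parameters.** Let $\Lambda=\lceil C_0\epsilon^{-1}\ln L\rceil$ for a sufficiently large constant $C_0$. If $\Lambda^{40d}>L$, then learning $p$ with $O(N/\epsilon^2)\le N\Lambda^{O(1)}/L^3$ samples already meets our bound. So assume $\Lambda^{40d}\le L$, which in particular makes $n$ large. Set
$$\tau=\frac{\Lambda^2L^3}{N},\qquad \gamma=\Lambda^{-9},\qquad \ell=\Big\lfloor (L/\Lambda^{40d})^{2/(d-1)}\Big\rfloor .$$

A *level* is a number $t=(1+\gamma)^i/(\Lambda N)$ with $i\ge0$ an integer and $t\le2L^4/N$. A *scale* for $t$ is a number $a\in\{1,2,4,\dots\}$ with $a^{d-1}\le\Lambda^4tN$. There are at most $\Lambda^{11}$ levels, and each has at most $\Lambda$ scales. Write $S_t=\{x:p(x)>t\}$.

**Broken levels.** Call a level $t$ *broken* if

1. $t\,|S_t\setminus S_{(1+\gamma)t}|\le\Lambda^{-8}$, and
2. $t\,|T\triangle S_t|>\Lambda^{-3}$ for every connected set $T$.

**Lemma 5.** *Suppose $\|h-(p-\tau)_+\|_1\le40/\Lambda$ for some unimodal function $h$. If $p$ is $\epsilon$-far from unimodal, then some level is broken.*

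*Proof.* Divide the levels into consecutive runs of length $\Lambda^8$, dropping an incomplete last run. The quantities in condition 1 sum to at most 1, so each run contains a level that satisfies it. Choose one from each run. This gives $t_1<\dots<t_k$ with
$$k\le\Lambda^2,\qquad t_1\le\frac2{\Lambda N},\qquad t_{j+1}\le e^{2/\Lambda}t_j,\qquad t_k\ge \frac{L^4}N\ge\Lambda\tau .$$

Suppose none of these is broken. Let $o$ be a mode of $h$. For each $j$, take a connected set violating condition 2, and extend it to contain $o$ by adding at most $dn$ points. We obtain connected sets $T_j\ni o$ with $\sum_jt_j|T_j\triangle S_{t_j}|\le2/\Lambda$. The function
$$f=\max(h,\ t_1\mathbf 1_{T_1},\dots,t_k\mathbf 1_{T_k})$$
is unimodal, because each superlevel set is a union of connected sets containing $o$.

We have $(f-p)_+\le(h-p)_++\sum_jt_j\mathbf 1_{T_j\setminus S_{t_j}}$, which sums to $O(1/\Lambda)$. To bound $(p-f)_+$, consider three cases.

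- Points with $p(x)\le t_1$ contribute at most $2/\Lambda$ in total.
- If $t_j<p(x)\le t_{j+1}$, then $x$ contributes at most $2p(x)/\Lambda$ when $x\in T_j$, and at most $2t_j$ otherwise.
- If $p(x)>t_k$, then $x$ contributes at most $p(x)/\Lambda+|h(x)-(p(x)-\tau)_+|$.

Hence $\|f-p\|_1=O(1/\Lambda)$. Normalizing $f$ at most doubles this distance, so $p$ is not $\epsilon$-far from unimodal. ∎

**Probes.** Fix a level $t$ and a scale $a$. A *probe* is a triple $(x,U,\rho)$ in which $U$ is a union of $a$-cubes, $x\in U\subseteq B(x,2\Lambda^6a)$, and $\rho\in\{1,\dots,a\}$. Its *fence* is $F=\{v:\mathrm{dist}(v,U)=\rho\}$. Put $D=F\cup\{x\}$. The *window* of the probe is
$$\Gamma=\begin{cases}B(x,3\Lambda^6\ell)&\text{if }a^{d-1}<\ell,\\ D&\text{otherwise.}\end{cases}$$

In both cases $D\subseteq\Gamma\subseteq B(x,L^5)$. The set $U$ is made from $O(\Lambda^{6d})$ candidate cubes, and $O(a^{d-1})$ points are at distance exactly $\rho$ from any one cube. Hence $|D|\le\Lambda^{7d}a^{d-1}\le L^6$, and each $x$ is the first entry of at most $\Phi=\exp(\Lambda^{7d})=N^{o(1)}$ probes.

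Set
$$g=\max(1,\ell/a^{d-1}),\qquad M=\Lambda^{6d+6}\,t\,\ell^{d-1}g.$$
Since $a$ is a scale, $M\ge\ell^d/N$. A probe is a *witness* if
$$p(x)\ge(1+\gamma)t,\qquad \max_{v\in F}p(v)\le t,\qquad p(D)\le\Lambda^8t,\qquad p(\Gamma)\le M.$$

**Lemma 6.** *If $t$ is broken, then some scale has at least $N/L^5$ witnesses.*

*Proof.* Let $a^*$ be the least power of two that is not a scale. Put $r_a=d(a-1)+a$ and $S^{(1)}=S_t$. For $a=1,2,4,\dots,a^*$, join two points of $S^{(a)}$ if their distance is at most $r_a$, and call the components *$a$-clusters*. An $a$-cluster is *live* if it has at least $a/\Lambda^2$ points. For $a<a^*$, let $S^{(2a)}$ be the union of the live $a$-clusters, and discard the other points. Let $n_a$ be the number of live $a$-clusters, and let $Q=\max_{a<a^*}an_a$.

Every 1-cluster is live, and there are at most $n_a$ clusters at stage $2a$. The total number of discarded points is therefore at most $\sum_{a<a^*}2an_a/\Lambda^2\le2Q/\Lambda$.

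The 1-clusters are connected. Linking the live $a$-clusters within their $2a$-clusters takes at most $n_a$ paths in all, each of length $O(a)$. So at every stage, each cluster $C$ lies in a connected set $T(C)$, and
$$\sum_C|T(C)\setminus C|=O(\Lambda Q).\tag{1}$$

By packing, there are $O(N/(a^*)^d)$ clusters at the last stage. Join each of them to the wire $W_{a^*}$. This gives a connected set $T$ with
$$|T\triangle S_t|=O\big(\Lambda Q+N/(a^*)^{d-1}\big)=O(\Lambda Q+\Lambda^{-4}/t).$$
Since $t$ is broken, it follows that $Q\ge\Lambda^{-5}/t$.

Fix a scale $a$ with $an_a=Q$. Choose uniformly a live $a$-cluster $C$, a point $x\in C$, and $\rho\in\{1,\dots,a\}$. Let $U$ be the union of the $a$-cubes that meet $C$. Every point of $F$ lies outside $C$ and within distance $r_a$ of $C$. Hence $F$ avoids $S^{(a)}$. By packing, any point is within distance $r_a$ of $O(1)$ clusters. Thus, for every $v$,
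$$\Pr[v\in F]=O(1/Q),\qquad \Pr[x=v]\le\Lambda^2/Q\le\Lambda^7t.\tag{2}$$

By Markov's inequality, each of the following fails with probability $O(1/\Lambda)$.

- *The triple is a probe.* By (1) and $|S_t|\le1/t\le\Lambda^5Q$, the expected diameter of $C$ is $O(\Lambda^5a)$.
- *The fence avoids $S_t$.* It can meet $S_t$ only in discarded points, of which there are at most $2Q/\Lambda$. Apply (2).
- *$p(x)\ge(1+\gamma)t$.* This follows from (2) and condition 1.
- *$p(D)\le\Lambda^8t$.* By (2), the expectation of $p(D)$ is $O(\Lambda^7t)$.
- *$p(\Gamma)\le M$.* If $\Gamma=D$, this follows from the previous item. Otherwise $a<\ell$, and each point is within distance $3\Lambda^6\ell$ of $O((\Lambda^6\ell/a)^d)$ clusters. So the expectation of $p(\Gamma)$ is $O((\Lambda^6\ell/a)^d\,a/Q)=O(M/\Lambda)$.

We therefore obtain a witness with probability at least $1/2$. By (2), there are at least $1/(2\Lambda^7t)\ge N/L^5$ witnesses. ∎

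**A polynomial that detects witnesses.** For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Lemma 7.** *Let $D=F\cup\{x\}$ with $x\notin F$ and $|D|\le K$. Let $K,A\ge2$, $H\ge2A$ and $0<\gamma,\eta\le1/10$. There is a nonnegative polynomial $P$ in the variables $(y_v)_{v\in D}$, of degree at most*
$$R=O\big(\gamma^{-1}A^2\sqrt H\,\ln^2(1/\eta)\ln K\big)$$
*and with $\|P\|\le K^{O(R)}$, such that for all $y\ge0$:*

*(a) if $y_x\ge1+\gamma$, $\max_Fy\le1$ and $y(D)\le A$, then $P(y)\ge1/2$;*

*(b) if $\max_Fy\ge y_x$ and $y(D)\le H$, then $P(y)\le\eta$.*

*Proof.* Let $j=\lceil6A\ln(1/\eta)\rceil$ and $\eta'=\eta K^{-2j}$. For $u\ge1$ and $(1+\gamma/3)u\le u'\le H$, a *step on $[u,u']$* is a polynomial that maps $[0,H]$ into $[0,1]$, is at most $\eta'$ on $[0,u]$, and is at least $1-\eta'$ on $[u',H]$.

Steps of degree $k=O(\gamma^{-1}\sqrt H\ln(1/\eta'))$ exist by a standard argument. Under the substitution $y=H(1-\cos\theta)/2$, the angles of $u$ and $u'$ differ by $\Omega(\gamma/\sqrt H)$. Take the function of $\theta\in[0,\pi]$ that rises linearly from $1/4$ to $3/4$ between these angles and is constant on either side. Jackson's theorem states that a $c$-Lipschitz function on $[0,\pi]$ is uniformly within $O(c/i)$ of a polynomial of degree $i$ in $\cos\theta$. Use it to approximate our function within $1/12$. Then compose with $z\mapsto\Pr[\mathrm{Bin}(i',z)>i'/2]$ for $i'=O(\ln(1/\eta'))$. A step is bounded by 1 on $[0,1]$, so its Chebyshev expansion shows that its coefficient norm is $2^{O(k)}$.

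Let $\phi_1,\phi_2,\phi_3$ be steps on $[1,1+\gamma/2]$, $[1+\gamma/2,1+\gamma]$ and $[A,2A]$. Put $z=\sum_{v\in F}\phi_1(y_v)$ and
$$P(y)=\Big[\phi_2(y_x)\,\Big(1-\frac z{3A}\Big)^{j}\,\big(1-\phi_3(y(D))\big)\Big]^2 .$$
The bounds on the degree and norm hold with $R=2(j+2)k$.

In case (a), $z\le K\eta'$. Each of the three factors is then at least $1-\eta$, and $(1-\eta)^6\ge1/2$.

In case (b), if $y(D)\ge2A$, the bracket has absolute value at most $K^j\eta'\le\eta$. Otherwise $z\le2A+K\eta'\le3A$, so all three factors lie in $[0,1]$. If $y_x\le1+\gamma/2$, the first factor is at most $\eta$. If not, then $z\ge1/2$, and the second factor is at most $e^{-j/(6A)}\le\eta$. ∎

We apply the lemma to each probe with
$$K=L^6,\qquad A=\Lambda^8,\qquad H=8\Lambda^{13d+6}\ell^{d-1},\qquad\eta=1/(\Phi L^6).$$
Then $R\le\Lambda^{36d}\ell^{(d-1)/2}\le L/\Lambda^2$. Since $\ln L\le\Lambda$ and $C_0$ is large,
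$$\|P\|\,(2L^5)^R\le e^{L/10}.\tag{3}$$

**The algorithm.** For a multi-index $u$, write $|u|=\sum_vu_v$ and $X^{\underline u}=\prod_vX_v(X_v-1)\cdots(X_v-u_v+1)$.

**Algorithm TestUnimodality**

1. Let $\hat p$ be the empirical distribution of $m_0=\lceil N/L^3\rceil$ samples. Output FAIL unless $(\hat p-\tau)_+$ is within $20/\Lambda$ of a unimodal function in $L_1$-norm.
2. For each level $t$ and each of its scales $a$:
   - Take a sample $X$ of intensity $mp$, where $m=L/(2M)$.
   - For each probe, with polynomial $P=\sum_uc_uy^u$ and window $\Gamma$, compute
   $$Y=\sum_uc_u\,(mt)^{-|u|}\,X^{\underline u}\;\mathbf 1\big[X(\Gamma)\le L+|u|\big].$$
   - Output FAIL if the sum $Z$ of these values exceeds $N/(8L^5)$.
3. Output PASS.

**Theorem 8.** *With probability at least $2/3$, TestUnimodality outputs PASS if $p$ is unimodal and FAIL if $p$ is $\epsilon$-far from unimodal. It can be run with*
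$$\frac N{(\log N)^{(d+1)/(d-1)}}\Big(\frac{\log\log N}\epsilon\Big)^{O(1)}$$
*samples.*

*Proof.* Each of the at most $\Lambda^{12}$ rounds of Step 2 has
$$m\le NL/\ell^d\le N\Lambda^{O(1)}L^{-(d+1)/(d-1)}.$$
The same bound covers $m_0$. Aborting when the number of samples exceeds ten times its mean adds at most $0.1$ to the error probability.

*Accuracy of Step 1.* If $p(x)\ge\tau/2$, then $\mathbb E|\hat p(x)-p(x)|\le\sqrt{p(x)/m_0}\le2p(x)/\Lambda$. If $p(x)<\tau/2$, the inequality $(z-c)_+\le z^2/(4c)$ gives $\mathbb E(\hat p(x)-\tau)_+\le p(x)/(2\tau m_0)\le p(x)/\Lambda$. So with probability at least $0.9$,
$$\|(\hat p-\tau)_+-(p-\tau)_+\|_1\le20/\Lambda.\tag{4}$$

*Accuracy of Step 2.* Independent Poisson variables with mean vector $\mu$ satisfy $\mathbb E[X^{\underline u}\psi(X-u)]=\mu^u\,\mathbb E\psi(X)$ for bounded $\psi$. Hence
$$\mathbb EY=P(p/t)\cdot\Pr[\mathrm{Poi}(\lambda)\le L]\ge0,\qquad\text{where }\lambda=m\,p(\Gamma).\tag{5}$$
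We have $mt\ge\ell^{-d}\ge L^{-4}$, so (3) gives $|Y|\le e^{L/10}\le2N^{0.1}$. Each $Y$ depends only on the counts in its window, and each window meets those of $N^{o(1)}$ probes. Therefore $\mathrm{Var}\,Z\le N^{1.3}$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|Z-\mathbb EZ|\le N^{0.9}$ in every round. Assume this and (4) from now on.

*Suppose $p$ is unimodal,* with mode $o$. Then $(p-\tau)_+$ is unimodal, so Step 1 does not fail. In Step 2, probes with $\mathrm{dist}(x,o)\le2L^5$ contribute at most $N^{0.1+o(1)}$ to $\mathbb EZ$. Consider any other probe. Lemma 3(b) gives $\max_Fp\ge p(x)$. We also claim that
$$p(D)\le\Lambda^{7d}\,p(\Gamma)/g.\tag{6}$$
This is trivial if $\Gamma=D$. Otherwise $\Gamma\supseteq B(v,\ell)$ for each $v\in D$, so Lemma 3(a) gives $p(v)\le p(\Gamma)/\ell$. Summing over $D$ proves (6).

If $p(\Gamma)\le8M$, then (6) gives $p(D)/t\le H$. Lemma 7(b) then shows that $\mathbb EY\le\eta$.

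If $p(\Gamma)>8M$, then $\lambda\ge4L$. Since $p(D)/t\le L^4\lambda$, inequality (3) gives
$$P(p/t)\le e^{L/10}(\lambda/L)^R\le e^{(L+\lambda)/10}.$$
Also $\Pr[\mathrm{Poi}(\lambda)\le L]\le2^Le^{-\lambda/2}$. So $\mathbb EY\le e^{-L/2}\le\eta$ in this case too.

Thus $\mathbb EZ\le N\Phi\eta+N^{0.1+o(1)}\le2N/L^6$ in every round, and the algorithm outputs PASS.

*Suppose $p$ is $\epsilon$-far from unimodal* and Step 1 does not fail. By (4) and Lemmas 5 and 6, some round has at least $N/L^5$ witnesses. A witness has $P(p/t)\ge1/2$ and $\lambda\le L/2$, so $\mathbb EY\ge1/4$. By (5), every other probe has nonnegative mean. Hence $\mathbb EZ\ge N/(4L^5)$, and that round outputs FAIL. ∎

**Lower bound.** We give the teeth of a comb random heights. The two height distributions must have matching moments. They must also have light tails, so that overlapping spines stay below the wire.

**Lemma 9.** *For every integer $J\ge2$ there are distributions $\mu_{\rm yes}$ on $[1,J^2]$ and $\mu_{\rm no}$ on $[0,J^2]$ with the same first $J$ moments and with $\mu_{\rm no}(0)=\Omega(1)$. Both are supported on $\{2,3\}\cup\{j^2:0\le j\le J\}$. For $j\ge1$, both give $j^2$ probability $O(j^{-4}e^{-j^2/(2J)})$.*

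*Proof.* Give each of these $J+3$ nodes $y$ the weight $\omega(y)=(J!)^2/\prod_{y'\ne y}(y-y')$. By Lagrange interpolation, $\sum_y\omega(y)y^i=0$ for $0\le i\le J+1$.

We have $|\omega(0)|=1/6$. For $y\in\{2,3\}$, we have $|\omega(y)|^{-1}=y\prod_{i=1}^J|1-y/i^2|$, which is bounded away from zero. For $j\ge1$,
$$|\omega(j^2)|=\frac2{|(j^2-2)(j^2-3)|}\cdot\frac{(J!)^2}{(J-j)!\,(J+j)!}.$$
The last fraction equals $\prod_{i=1}^j(1-\frac j{J+i})$, which is at most $e^{-j^2/(2J)}$.

The positive and negative parts of $\omega$ thus have the same mass, of order 1. Normalize them, and let $\mu_{\rm no}$ be the one that contains 0. ∎

**Theorem 10.** *There is a constant $\epsilon_0>0$ such that distinguishing unimodal distributions from those that are $\epsilon_0$-far from unimodal requires $\Omega(N/(\log N)^{(d+1)/(d-1)})$ samples.*

*Proof.* Let $J=4L$, and let $b$ be the least multiple of 5 with $b^{d-1}\ge J^2$. Draw the heights $s_z$ independently, all from $\mu_{\rm yes}$ or all from $\mu_{\rm no}$. Let $f$ be $w=CJ^2$ on the wire, for a large constant $C$. Let it be the sum of the heights at spine points, 1 at leaves, and 0 elsewhere.

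By Lemma 9, $\mathbb E[s_ze^{s_z/(2J)}]=O(1)$. In particular, $\|f\|_1=O(N)$ with probability at least $0.95$. The leaves ensure that $\|f\|_1=\Omega(N)$ always.

*The yes-case.* We have $\mathbb Ee^{s_z/(2J)}\le1+O(1/J)$, and each point lies on $O(J^2)$ spines. So a spine point exceeds $w$ with probability at most $\exp(O(J)-CJ/2)\le N^{-2}$. All heights are at least 1. By Lemma 4, $f$ is unimodal with probability $1-o(1)$.

*The no-case.* With probability $1-o(1)$, there are $\Omega(N)$ leaves on teeth of height 0. At such a leaf $v$ we have $f(v)=1$, and $f$ vanishes at all neighbors of $v$. Let $h$ be unimodal with mode $o$. If $v\ne o$, Lemma 3 gives a neighbor $v'$ with $h(v')\ge h(v)$. Then $v$ and $v'$ together contribute at least 1 to $\|f-h\|_1$. These pairs are disjoint, so $\|f-h\|_1=\Omega(N)$. Hence, with probability at least $0.9$, the distribution $f/\|f\|_1$ is $\epsilon_0$-far from unimodal.

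*Indistinguishability.* Sample with intensity $\kappa f$, where $\kappa=1/(10dbJ)$. The sample is a sum of independent parts: one for the wire and leaves, and one for each spine. The first part has the same law in both cases. The part for a spine consists of $\mathrm{Poi}(\lambda)$ uniform points on it, where $\lambda$ is $\kappa s_z$ times its length. Thus $\lambda\le J/10$, and the first $J$ moments of $\lambda$ agree in the two cases.

Expanding $e^{-\lambda}\lambda^i/i!$ in powers of $\lambda$ bounds the $L_1$-distance between the two laws of the number of points by
$$\sum_{r>J}\sum_{i\le r}\frac{(J/10)^r}{i!\,(r-i)!}=\sum_{r>J}\frac{(J/5)^r}{r!}\le\sum_{r>J}(e/5)^r=O(N^{-2}).$$
Summing over the teeth gives total distance $o(1)$. So $\Omega(\kappa N)=\Omega(N/(bL))$ samples are required, and $b=\Theta(L^{2/(d-1)})$. ∎

**Corollary 11.** *For every constant $\epsilon_1\in(0,\epsilon_0)$, distinguishing distributions within $\epsilon_1$ of unimodal from those that are $\epsilon_0$-far requires $\Omega(N/\log N)$ samples.*

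*Proof.* Repeat the construction with $b$ a large constant and $w=b^{d-1}$. The arguments for the no-case and for indistinguishability are unchanged. In the yes-case, replacing each $s_z$ by $\min(s_z,b)$ makes $f$ unimodal by Lemma 4. By Lemma 9, $\mathbb E(s_z-b)_+=O(b^{-1/2})$. So with probability at least $0.9$, the distribution $f/\|f\|_1$ is within $O(b^{-1/2})\le\epsilon_1$ of unimodal. ∎

## 5. CLOSENESS OF UNIMODAL DISTRIBUTIONS

Lemma 2 is efficient when the $L_2$-norm is small. As in [11], we reduce the norm by splitting heavy points into pieces. A point on a ridge tends to have a sample nearby even when it is not sampled itself, so we split points according to their distance from the samples.

Let $r=\lceil(N\epsilon^4)^{1/(3d-1)}\rceil$ and $k=N/r^d$. Note that $r=O(k)$.

**Algorithm TestUnimodalCloseness**

1. Take a sample $X$ of intensity $kp$. For each point $x$, set
$$a(x)=1+\sum_{v}X_v\Big\lfloor\frac r{1+\mathrm{dist}(x,v)}\Big\rfloor .$$
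2. Split each $x$ into $a(x)$ pieces. Obtain $p'$ and $q'$ by sending each later sample of $p$ or $q$ to a uniformly random piece of the sampled point.
3. Run the tester of Lemma 2 on $p'$ and $q'$, with $\beta=C/\sqrt{kr}$ for a large constant $C$ and with success probability amplified to $0.9$.

**Lemma 12.** *The expected number of pieces is $O(N)$. If $p$ is unimodal, then $\mathbb E\|p'\|_2^2=O(1/(kr))$.*

*Proof.* Each sample creates $O(\sum_{i=1}^ri^{d-1}\cdot r/i)=O(r^d)$ pieces, because $d\ge2$. This proves the first claim.

Let $x$ be the $j$-th heaviest point, with ties broken arbitrarily, and suppose $h=p(x)>0$. Let $I$ be one plus the distance from $x$ to the nearest sample. Lemma 3(a) gives $\Pr[I>i]\le e^{-khi}$ for $i\le j$. We always have $a(x)\ge\max(1,r/I)$, and if $I=1$ then $a(x)\ge r(1+X_x)/2$. Therefore
$$\mathbb E\frac1{a(x)}\le\frac2r\,\mathbb E\frac1{1+X_x}+\frac2r\sum_{i=1}^j\Pr[I>i]+\Pr[I>j]\le\frac4{rkh}+e^{-khj}.$$
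Since $h^2e^{-khj}\le(kj)^{-2}$, we obtain
$$\mathbb E\|p'\|_2^2=\sum_xp(x)^2\,\mathbb E\frac1{a(x)}\le\frac4{rk}+\frac2{k^2}=O\Big(\frac1{kr}\Big).\qquad∎$$

**Theorem 13.** *If $p$ is unimodal and $q$ is arbitrary, TestUnimodalCloseness distinguishes $p=q$ from $\|p-q\|_1>\epsilon$ with probability at least $2/3$. It can be run with $O(N^{(2d-1)/(3d-1)}\epsilon^{-4d/(3d-1)}+\sqrt N/\epsilon^2)$ samples.*

*Proof.* Splitting preserves $L_1$-distance. By Lemma 12 and Markov's inequality, with probability at least $0.9$, Step 1 takes $O(k)$ samples, there are $O(N)$ pieces, and $\|p'\|_2\le\beta$. We abort if either of the first two bounds fails. The number of samples is then $O(k+N/(\epsilon^2\sqrt{kr}))$.

If $N\epsilon^4\ge1$, both terms are $O(N/(N\epsilon^4)^{d/(3d-1)})$. Otherwise $r=1$, and both are $O(\sqrt N/\epsilon^2)$. ∎

**Lower bound.** We place the difference between the two distributions on the leaves of a comb. Random ridges, common to both distributions, then produce collisions that hide the difference.

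**Theorem 14.** *There is a constant $\epsilon_0>0$ such that the following holds for $N^{-1/5}\le\epsilon\le\epsilon_0$. Distinguishing $p=q$ from $\|p-q\|_1>\epsilon$ requires $\Omega(N^{(2d-1)/(3d-1)}\epsilon^{-4d/(3d-1)})$ samples, even when both distributions are unimodal.*

*Proof.* Let $b$ be the least multiple of 5 with $b^{3d-1}\ge N\epsilon^4$. Then $N^{1/(15d)}\le b\le n$. Let $\epsilon'=C\epsilon\le1$ for a large constant $C$. Independently, give each tooth $z$ a number $k_z\sim\mathrm{Poi}(b^{1-d})$ of *ridges*, and give each leaf $v$ a uniform sign $\sigma_v$.

Define $f$ and $f'$ as in Lemma 4, with heights $s_z=2+b^{d-1}k_z$ and $w=(30d+2)b^{d-1}$. At a leaf $v$ of tooth $z$, put
$$f(v)=b^{d-1}k_z+1+\epsilon'\sigma_v,\qquad f'(v)=b^{d-1}k_z+1\pm\epsilon'\sigma_v.$$
The sign is $+$ in the yes-case and $-$ in the no-case. Let $p$ and $q$ be the normalizations of $f$ and $f'$.

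The number of ridges through a point is Poisson with mean at most $1/b$. It exceeds $30d$ with probability at most $b^{-30d}\le N^{-2}$. By Lemma 4, both functions are unimodal with probability $1-o(1)$. Their masses are always $\Omega(N)$, and are $O(N)$ with probability at least $0.95$.

In the yes-case, $p=q$. In the no-case, $\|f-f'\|_1=\Theta(\epsilon'N)$, while the two masses differ by $2\epsilon'|\sum_v\sigma_v|$, which is $o(\epsilon'N)$ with probability $1-o(1)$. So $\|p-q\|_1>\epsilon$ with probability at least $0.95-o(1)$.

*Reduction to one leaf.* Sample with intensities $\kappa f$ and $\kappa f'$, where $\kappa=cb^{-d}$ for a small constant $c$. Put $\nu=c/b$. Each ridge contributes $\mathrm{Poi}(\nu)$ points to each of the two samples, at every point of its spine and leaves. Its expected total contribution is at most 1.

For a leaf $v$ and $u=(i,j)\ne(0,0)$, say that a ridge has *type $(v,u)$* if its entire contribution consists of $i$ copies of $v$ in the first sample and $j$ copies in the second. By Poisson splitting, the numbers of ridges of the various types are independent Poisson variables, with means
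$$\beta_{v,u}\ge\frac{b^{1-d}\,\nu^{i+j}}{e\cdot i!\,j!}.$$
They are also independent of the contributions of all other ridges. Those contributions, and the samples from the wire and from the constant part of the heights, have the same law in both cases. Removing them can only increase the total variation distance.

What remains is independent across leaves. At a leaf $v$, the pair of counts has law $\alpha_\pm*\xi$. Here $\xi$ is the law of the contribution of the ridges of types $(v,u)$, and $\alpha_\pm$ is the law of the contribution of the terms $1+\epsilon'\sigma_v$ and $1\pm\epsilon'\sigma_v$.

*The distance at one leaf.* We have
$$\alpha_+-\alpha_-=\tfrac12\,\delta\otimes\delta,\qquad\text{where }\delta=\mathrm{Poi}(\kappa(1+\epsilon'))-\mathrm{Poi}(\kappa(1-\epsilon')).$$
Differentiating the Poisson probabilities in their mean gives $|\delta(0)|\le2\epsilon'\kappa$, and $|\delta(i)|\le2\epsilon'\kappa(2\kappa)^{i-1}/(i-1)!$ for $i\ge1$.

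Define the norm $\|\psi\|_\xi^2=\sum_y\psi(y)^2/\xi(y)$. The $\chi^2$-divergence of $1+\mathrm{Poi}(\beta)$ from $\mathrm{Poi}(\beta)$ is $1/\beta$. By data processing,
$$\|\xi(\cdot-u)\|_\xi^2\le1+1/\beta_{v,u}\le4b^{d-1}\,i!\,j!/\nu^{i+j}.$$
The outer inequality also holds for $u=(0,0)$. The triangle inequality and $2\kappa\le\sqrt\nu$ now give
$$\|(\alpha_+-\alpha_-)*\xi\|_\xi\le b^{(d-1)/2}\Big(\sum_i|\delta(i)|\sqrt{i!/\nu^i}\Big)^2=O\big(b^{(d-1)/2}\epsilon^2\kappa^2/\nu\big).$$

Since $\alpha_+(0,0)\ge1/2$, we have $\alpha_+*\xi\ge\xi/2$. The squared Hellinger distance between $\alpha_+*\xi$ and $\alpha_-*\xi$ is therefore
$$O(b^{d-1}\epsilon^4\kappa^4/\nu^2)=O(c^2\epsilon^4b^{1-3d})=O(c^2/N).$$
Squared Hellinger distance is subadditive over independent coordinates, so the two cases are at total variation distance $O(c)\le0.1$. Hence $\Omega(\kappa N)=\Omega(N/b^d)$ samples are required, which is the stated bound. ∎
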